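# On Recurrence of Four-Strategy Replicator Dynamics with Arbitrary Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Chen and Sinopoli showed that a coexistent zero-sum replicator system with four strategies has only equilibria and periodic orbits in the interior of the simplex. We ask whether the zero-sum assumption is responsible for this. For an arbitrary constant $4\times4$ payoff matrix we prove a dichotomy: either every interior orbit is stationary or periodic, or the orbits that tend to the boundary in forward or backward time fill a set of positive measure. Thus coexistence in both time directions, or Poincaré recurrence in both time directions, already forces periodicity. We determine all matrices for which this happens. Besides rescaled zero-sum games and their variants with one-sided interactions, there is exactly one further class, in which one strategy earns the payoffs of a mixture of the other three. With five strategies, coexistence in both time directions no longer forces all orbits to be stationary or periodic.

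## 1 Introduction

A payoff matrix $A\in\mathbb R^{n\times n}$ defines on the probability simplex $\Delta^{n-1}$ the replicator dynamics

$$\dot x_i=x_i\lambda_i(x),\qquad \lambda_i(x):=(Ax)_i-x^\top Ax. \tag{1}$$

Adding a constant to a column of $A$ does not change (1), so **we assume throughout that $A$ has zero diagonal**. Zero-sum games then correspond to skew-symmetric matrices. Replacing $A$ by $-A$ reverses time.

In the interior of the simplex, (1) is orbitally equivalent to the general Lotka–Volterra system with $n-1$ species [2, 3]. Three strategies admit no limit cycles [3], while four admit strange attractors [4]. The four-strategy zero-sum case is therefore strikingly simple. Yin, Chen and Sinopoli [1] proved that a nonzero skew-symmetric $A$ gives coexistence exactly when $\det A=0$ and the digraph $\mathcal G_A$, with arcs $\{(i,j)\mid a_{ij}<0\}$, has a cycle. They also proved that all nonstationary interior orbits are then periodic.

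### 1.1 Scope and main contributions

The dynamics is *coexistent* if $\liminf_{t\to\infty}\min_i x_i(t)>0$ for every interior initial state. For general payoffs this is compatible with attracting equilibria and cycles. The systems of [1], however, remain coexistent when time is reversed. This suggests a question that makes no reference to skew-symmetry:

*Which four-strategy games are coexistent in both time directions? Must they be zero-sum, and must their orbits be periodic?*

We answer it under a weaker hypothesis. An interior point *escapes* if $\min_i x_i(t)\to0$ as $t\to+\infty$ or as $t\to-\infty$. We call the dynamics *Poincaré recurrent* if almost every interior point belongs to both its $\alpha$-limit set and its $\omega$-limit set. Our contributions are the following.

1. If the escaping points form a Lebesgue null set, then every interior orbit is stationary or periodic. No genericity, first integral or invariant volume is assumed.
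2. We characterize these matrices by a rank condition and explicit inequalities. This lists all Poincaré recurrent four-strategy games. By [3], it also lists the three-species Lotka–Volterra systems whose positive orbits are all stationary or periodic.
3. The list contains games with isolated mixed equilibria on edges of the simplex. Their phase portraits differ from all five portraits of [1].

### 1.2 Literature review

The three-strategy portraits were classified by Zeeman and Bomze [5, 6]. Akin and Losert [7] developed the conservative theory of zero-sum games. Boone and Piliouras [8] showed that zero-sum games are exactly those preserving the standard volume in logarithmic coordinates, and that a zero-sum game is recurrent exactly when it has an interior equilibrium. These results do not decide which other games are recurrent. For several populations, recurrence is also known for harmonic games [9]. For four strategies, the closest global results are [1] and the earlier study of a cyclic family by Murza and Teruel [10].

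Hamiltonian structures of three-species Lotka–Volterra systems were studied by Nutku and Plank [11, 12], and centers and their bifurcations by Bobieński and Żołądek [13]. We claim no novelty for the Hamiltonian form used below. For low-rank zero-sum games it also appears in [14]. What appears to be new is that the absence of escape forces this form, together with the exact conditions under which all orbits close.

Boros, Hofbauer, Müller and Regensburger [15] solved the global center problem for planar S-systems, a subclass of the planar systems in Section 5. Their list includes reversible centers, which arise from a symmetry of a single planar system. Our argument uses a whole family of invariant surfaces at once. Monomial Dulac functions, index counts of saturated equilibria, and passage times along heteroclinic cycles are classical tools [2, 3]. Logit equilibria are due to McKelvey and Palfrey [16].

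Section 2 states the classification and Section 3 proves sufficiency. Sections 4 and 5 prove necessity. Two auxiliary lemmas are proved in the appendices.

### 1.3 Notation

As in [1], $e_i$, $E_{ij}$ and $F_{-i}=\{x_i=0\}$ denote the vertices, edges and faces of $\Delta^3$. The matrix $A_{-i}$ is $A$ without row and column $i$. The set of interior equilibria is $K:=\{z\in\operatorname{int}\Delta^3\mid Az\in\mathbb R\mathbf 1\}$.

In the coordinate $u=\log x\in\mathbb R^4/\mathbb R\mathbf 1$, the dynamics and its divergence are

$$\dot u=Ax,\qquad \operatorname{tr}\big(A(\operatorname{diag}x-xx^\top)\big)=-x^\top Ax. \tag{2}$$

Where $x_1>0$ we also use $\xi_i=x_i/x_1$, $i=2,3,4$. After division of the vector field by $x_1$,

$$\xi_i'=\xi_i\ell_i(\xi),\qquad \ell_i(\xi):=a_{i1}+\sum_{k=2}^4m_{ik}\xi_k,\qquad m_{ik}:=a_{ik}-a_{1k}. \tag{3}$$

We write $M_S$ for the principal submatrix of $M=(m_{ik})$ indexed by $S$. A function is *coercive* if it tends to $+\infty$ at infinity.

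## 2 Characterization of Recurrence

### 2.1 A necessary and sufficient condition

Call a $3\times3$ or $4\times4$ matrix with zero diagonal *antagonistic* if:

- $a_{ij}a_{ji}\le0$ for all $i,j$, with at least one strict inequality;
- whenever two rows $k,l$ vanish, $a_{ik}a_{il}\ge0$ for all $i$.

Call a $4\times4$ matrix with zero diagonal *mimetic* if, after relabeling:

- $A_{-4}$ is antagonistic and has a strictly positive null vector;
- row $4$ of $A$ equals $\sum_{i=1}^3\theta_i\,(\text{row } i)$, with $\theta_i\ge0$ and $\sum_i\theta_i<1$;
- $a_{4j}a_{j4}>0$ for some $j$.

**Theorem 1.** *Let $A\in\mathbb R^{4\times4}$ be nonzero with zero diagonal. The following are equivalent.*

1. *Every interior point is an equilibrium or lies on a periodic orbit.*
2. *The dynamics is coexistent for both $A$ and $-A$.*
3. *The dynamics is Poincaré recurrent, in the two-sided sense above.*
4. *The escaping points form a null set.*
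5. *$A$ has rank two, has a strictly positive null vector, and is antagonistic or mimetic.*

Item 1 implies items 2 and 3, and each of these implies item 4. Theorem 2 below gives $5\Rightarrow1$. Theorems 3 and 4 together give $4\Rightarrow5$.

### 2.2 A finer description

Let $J$ be a quarter-turn of $\mathbb R^2$. A matrix of rank two can be written as

$$a_{ij}=\langle v_i,Jg_j\rangle, \tag{4}$$

where both the $v_i$ and the $g_j$ span $\mathbb R^2$. The rows of $A$ satisfy the same linear relations as the $v_i$, and the columns the same as the $g_j$. In particular, there is a strictly positive null vector exactly when the $g_j$ positively span the plane.

Let $I_0:=\{i\mid v_i=0\}$. Since $a_{ii}=0$, we have $g_i=d_iv_i$ for $i\notin I_0$, with $d_i\in\mathbb R$. Hence

$$a_{ij}a_{ji}=-d_id_j\langle v_i,Jv_j\rangle^2\qquad(i,j\notin I_0). \tag{5}$$

Replacing $(J,g)$ by $(-J,-g)$ reverses the signs of all the $d_i$.

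**Lemma 1.** *Let $A$ have rank two. The signs can be chosen so that the following hold.*

1. *If $A$ is antagonistic, then all $d_i\ge0$, and the $v_i$ with $d_i>0$ span the plane.*
2. *If $A$ is mimetic, then $g_1,g_2,g_3$ positively span the plane, $d_i>0$ for $i\in\{1,2,3\}\setminus I_0$, and these $v_i$ span the plane. Moreover, $v_4\ne0$ and $d_4<0$.*

*Proof.* A pair with $a_{ij}a_{ji}<0$ has independent $v_i,v_j$ and $d_id_j>0$. Make $d_i,d_j$ positive. Any nonzero $v_k$ is independent of $v_i$ or of $v_j$, so (5) gives $d_k\ge0$.

In the mimetic case apply this to the indices $1,2,3$. The positive null vector of $A_{-4}$ shows that $g_1,g_2,g_3$ positively span the plane, so none of them vanishes. The last assertion follows from (5). ∎

When no interaction is one-sided, the criterion can be stated with the digraphs of [1].

**Corollary 1.** *Suppose that $A\neq0$, and that $a_{ij}=0$ exactly when $a_{ji}=0$. The conditions of Theorem 1 hold if and only if $A=SD$, where $S$ is skew-symmetric with $\det S=0$, $D$ is diagonal, and one of the following holds.*

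1. *$D$ is positive and $\mathcal G_S$ has a cycle.*
2. *After relabeling, $D$ has signs $(+,+,+,-)$, the nodes $1,2,3$ form a cycle of $\mathcal G_S$, and row $4$ of $S$ is a convex combination of the other rows with positive weights.*

*Proof.* Assume item 5. Row $i$ vanishes exactly when column $i$ does. Setting $d_i=1$ on $I_0$, we get $A=SD$ with $s_{ij}=\langle v_i,Jv_j\rangle$ and all $d_i\ne0$. Lemma 1 gives the signs of $D$.

The remaining conditions translate in both directions. A nonzero singular skew-symmetric matrix of size three or four has rank two, and it has a strictly positive null vector exactly when its digraph has a cycle [1]. If $1,2,3$ form a cycle, the first three rows satisfy a strictly positive relation. Adding or subtracting a multiple of it converts weights $\theta_i\ge0$ of sum less than one into positive weights of sum one, and back. In that case $g_1,g_2,g_3$ positively span the plane, so $A$ has a strictly positive null vector. Finally, if row $4$ vanishes in case 2, then $A$ is antagonistic. ∎

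**Example.** The matrix

$$A=\begin{pmatrix}0&-2&2&0\\2&0&-2&-1\\-2&2&0&1\\0&-1&1&0\end{pmatrix}$$

satisfies item 5 and is mimetic. Strategies $1,2,3$ play rock–paper–scissors. Strategy $4$ earns what the mixture $(\frac23,\frac16,\frac16)$ earns, but its opponents receive the negative of what they would receive against that mixture. Two first integrals are

$$\frac{x_1^4x_2x_3}{x_4^6}\qquad\text{and}\qquad\frac{(1-2x_4)^3}{x_1x_2x_3}.$$

The edge $E_{24}$ is bistable, and the midpoint of $E_{34}$ attracts the interior of that edge. Neither can happen in a zero-sum game.

## 3 System Behavior in the Interior

**Theorem 2.** *Under item 5 of Theorem 1, every interior orbit is stationary or periodic.*

Fix an interior point $c$ and use (4). The orbit of $c$ has the form $x_i\propto c_ie^{\langle v_i,y\rangle}$, where $\dot y=J\sum_i x_ig_i$. This vector field is a positive multiple of $J\nabla H_c$, with

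$$H_c(y):=\sum_{i\notin I_0}d_ic_ie^{\langle v_i,y\rangle}+\sum_{i\in I_0}c_i\langle g_i,y\rangle. \tag{6}$$

We show that $H_c$ is coercive and that all its critical points are strict local minima. In the mimetic case $H_c$ need not be convex.

**Lemma 2.** *Let $A$ be antagonistic of size three or four, with rank two and a strictly positive null vector $z$. Then every $H_c$ is strictly convex and coercive.*

*Proof.* Strict convexity follows from Lemma 1. It therefore suffices to show that $H_c(ty)\to+\infty$ as $t\to\infty$, for each $y\ne0$. Since the $g_i$ positively span the plane, $\langle g_k,y\rangle>0$ for some $k$. The conclusion is immediate if such a $k$ lies outside $I_0$, or if $|I_0|=1$.

Otherwise we may assume $I_0=\{3,4\}$ and $\langle v_1,y\rangle,\langle v_2,y\rangle\le0$. Write $g_k=-\alpha_kv_1-\alpha_k'v_2$ for $k=3,4$. The condition on vanishing rows says that $\alpha_3\alpha_4\ge0$ and $\alpha_3'\alpha_4'\ge0$. The null vector gives

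$$z_3\alpha_3+z_4\alpha_4=z_1d_1>0,\qquad z_3\alpha_3'+z_4\alpha_4'=z_2d_2>0. \tag{7}$$

So all four coefficients are nonnegative. Hence $\langle g_3,y\rangle$ and $\langle g_4,y\rangle$ are nonnegative, and one of them is positive. ∎

*Proof of Theorem 2.* Consider first the mimetic case, and put $I_+:=\{1,2,3\}\setminus I_0$. We have $v_4=\sum_i\theta_iv_i$, and we may take $\theta_i=0$ on $I_0$. If $I_0$ is empty, subtract a multiple of the positive relation among $v_1,v_2,v_3$. In either case we can assume that some $\theta_i$ vanishes.

Set $\mu_i(y):=|d_i|c_ie^{\langle v_i,y\rangle}$. Since $\sum_i\theta_i<1$, there is a constant $C$ with $\mu_4\le\frac12\sum_{I_+}\mu_i+C$. Lemma 2, applied to $A_{-4}$ with $c_i$ halved on $I_+$, shows that $H_c$ is coercive.

At a critical point,

$$\sum_{i\in I_+}\frac{\mu_i-\theta_i\mu_4}{d_i}\,g_i+\sum_{i\in I_0}c_ig_i=0.$$

This is a multiple of the unique, strictly positive relation among $g_1,g_2,g_3$. An index with $\theta_i=0$ has a positive coefficient, so all coefficients are positive. By the Cauchy–Schwarz inequality, $\langle v_4,h\rangle^2\le\sum_i\theta_i\langle v_i,h\rangle^2$. Therefore, for $h\ne0$,

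$$D^2H_c(h,h)\ge\sum_{i\in I_+}(\mu_i-\theta_i\mu_4)\langle v_i,h\rangle^2>0.$$

Together with Lemma 2, this shows in both cases that the level sets of $H_c$ are compact and that each critical point is isolated in its level set. Every other component of a level set is a circle without equilibria, hence a periodic orbit. ∎

**Remark (five strategies).** Take spanning vectors with $v_1+v_2+v_3=0$. Put $v_4=v_1/4$, $v_5=-v_1/4=(v_2+v_3)/4$ and $d=(1,1,1,-1,-1)$. The estimate above shows that every $H_c$ is coercive, so the game (4) is coexistent in both time directions. For $c\propto(1,1,1,k,k)$ with $k$ large, $y=0$ is a saddle of $H_c$, and its separatrices are not periodic. Thus $2\Rightarrow1$ fails for five strategies.

## 4 Dynamics near the Boundary: At Most One Interior Equilibrium

**Theorem 3.** *If $K$ has at most one point, then the escaping set has positive measure.*

If $K=\varnothing$, the image of $\operatorname{int}\Delta^3$ under $A$ is a relatively open convex subset of $\mathbb R^4/\mathbb R\mathbf 1$ that misses $0$. Some linear function of $u$ then increases strictly along all orbits, so every point escapes.

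For the rest of this section suppose, for a contradiction, that $K=\{z\}$ and that the escaping set is null. We first find an invariant volume. It restricts the equilibria on the faces, and an index count then rules out what remains. The assumptions are symmetric in $A$ and $-A$.

**Lemma 3.** *There is a vector $\beta$ with $\mathbf 1^\top\beta=1$ and $\beta^\top A=0$.*

*Proof.* Uniqueness of $z$ means that the bilinear form of $A$ is nondegenerate on $\mathbf 1^\perp$. So there are $\beta$ and $\tau$ with $\mathbf 1^\top\beta=1$ and $\beta^\top A=\tau\mathbf 1^\top$. Then

$$\frac{d}{dt}\sum_i\beta_i\log x_i=\sum_i\beta_i\lambda_i(x)=\tau-x^\top Ax. \tag{8}$$

By (2) and (8), the flow $\varphi_t$ multiplies the measure $\prod_i x_i^{-\beta_i}\,du$ by $e^{-\tau t}$.

If $\tau>0$, the measures of $\varphi_k(E)$, $k\ge1$, are summable for each compact $E\subset\operatorname{int}\Delta^3$. Almost every backward orbit therefore visits $E$ at only finitely many integer times. Since $\dot u$ is bounded, almost every point escapes. The case $\tau<0$ is symmetric, so $\tau=0$. ∎

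Call an equilibrium in $\operatorname{int}F_{-j}$ a *face antisaddle* if its Jacobian within the face has positive determinant.

**Lemma 4.** *Each open face $\operatorname{int}F_{-j}$ contains at most one equilibrium $p$. It is nondegenerate within the face, and $\lambda_j(p)\ne0$. If it is a face antisaddle, then $\beta_j<0$.*

*Proof.* Modulo $\mathbf 1$ we have $A(p-z)=\lambda_j(p)e_j$, so $\lambda_j(p)\neq0$. If $h\in\mathbf 1^\perp$ and $Ah\in\mathbb Re_j+\mathbb R\mathbf 1$, then $h$ is a multiple of $p-z$. If also $h_j=0$, then $h=0$. This proves uniqueness and nondegeneracy.

Let $p$ be a face antisaddle. We may assume that $j=4$ and, reversing time if necessary, that $\lambda_4(p)<0$. By (2) and (8), the trace within the face is $-p^\top Ap=\beta_4\lambda_4(p)$. If $\beta_4>0$, then $p$ is a sink in $\Delta^3$, and an open set escapes.

If $\beta_4=0$, the computation of Lemma 3 gives a smooth invariant area on the open face. The face flow then has a stream function $G(\xi_2,\xi_3)$, whose sign we choose so that it has a strict minimum at $p$. Near $p$, system (3) gives $|G'|\le C\xi_4$ and $\xi_4'\le-c\xi_4$ with $C,c>0$. The Lyapunov function $G+(C/c)\xi_4$ keeps nearby orbits near $p$, and $\xi_4\to0$ along them. Again an open set escapes. ∎

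**Lemma 5.** *If two faces contain antisaddles, then their common edge contains a mixed equilibrium whose eigenvalue along the edge is nonzero and whose two transversal eigenvalues have the opposite sign.*

*Proof.* Let the faces be $F_{-3}$ and $F_{-4}$, and put

$$q_i:=a_{12}a_{i1}+a_{21}a_{i2}-a_{12}a_{21},$$

so that $q_1=q_2=0$. At the equilibrium in $F_{-4}$, Cramer's rule in (3) gives $q_3=\xi_3\det M_{\{2,3\}}>0$. Likewise $q_4>0$. By Lemmas 3 and 4,

$$a_{12}a_{21}=-\sum_i\beta_iq_i=-\beta_3q_3-\beta_4q_4>0.$$

Hence $(a_{12},a_{21},0,0)/s$, with $s=a_{12}+a_{21}$, is an equilibrium in $\operatorname{int}E_{12}$. Its eigenvalues are $-a_{12}a_{21}/s$, $q_3/s$ and $q_4/s$. ∎

To count boundary equilibria that may be degenerate, consider on $\mathbb R^4/\mathbb R\mathbf 1$ the maps

$$\Phi^\pm_\varepsilon(u):=\varepsilon u\mp Ax(u),\qquad\varepsilon>0.$$

Each is a bounded perturbation of $\varepsilon u$ and has degree one. Their zeros are the logit equilibria of $\pm A$. The *sign* of a zero is the sign of the Jacobian determinant there. We describe $\Phi^+_\varepsilon$; the other map is obtained by replacing $A$ by $-A$.

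Suppose that zeros converge to $p$ along a sequence $\varepsilon\to0$, and label the strategies so that $p_1>0$. The zeros satisfy

$$x_1\ell_i(\xi)=\varepsilon\log\xi_i,\qquad i=2,3,4. \tag{9}$$

Thus $p$ is an equilibrium with all $\lambda_i(p)\le0$. Put $N:=\{i\mid\lambda_i(p)<0\}$ and $S:=\{2,3,4\}\setminus N$. For $i\in N$, we have $\xi_i=O(e^{-c/\varepsilon})$ with $c>0$. With $R=\partial(x_1\ell)/\partial\xi$, the Jacobian determinant is

$$\det(\varepsilon I-R\operatorname{diag}\xi)=\varepsilon^3\sum_{S'\subseteq\{2,3,4\}}\det(-R_{S'})\prod_{i\in S'}\frac{\xi_i}{\varepsilon}.$$

Since $R_S\to p_1M_S$, we obtain the following rule.

> **Sign rule.** If $\det M_S\ne0$ and $\xi_i/\varepsilon\to\infty$ for all $i\in S$, then the sign is eventually that of $\det(-M_S)$.

Conversely, let $p$ be an equilibrium that is nondegenerate within its support, with $\lambda_i(p)<0$ whenever $p_i=0$. Rewrite (9) as $\xi_i=\exp(x_1\ell_i/\varepsilon)$ for $i\in N$. Near $p$ this system is smooth up to $\varepsilon=0$. By the implicit function theorem, a fixed small neighborhood of $p$ contains exactly one zero for all small $\varepsilon$.

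The next lemma is proved in Appendix A.

**Lemma 6.** *As $\varepsilon\to0$, zeros of $\Phi^\pm_\varepsilon$ with nonnegative Jacobian determinant can accumulate only at $z$ and at face antisaddles.*

*Proof of Theorem 3.* Let $k$ be the number of face antisaddles. Take $\varepsilon$ small and count the zeros of both maps together.

- Near $z$ each map has one zero. The two signs are opposite, because the dimension is three.
- Near each face antisaddle there is exactly one zero. It belongs to the time direction with negative transversal eigenvalue, and its sign is $+1$.
- All other zeros have sign $-1$, by Lemma 6. By Lemma 5, there are at least $\binom k2$ of them.

The two degrees add up to $2$. Hence $2\le k-\binom k2\le1$, a contradiction. ∎

## 5 Dynamics near the Boundary: A Continuum of Equilibria

**Theorem 4.** *If $A\ne0$, $K$ has more than one point, and the escaping set is null, then item 5 of Theorem 1 holds.*

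We assume these hypotheses throughout the section. The interior is foliated by invariant surfaces, many of which carry periodic orbits arbitrarily close to the boundary. The closing of these orbits forces the rank condition. The behavior of (6) at infinity then forces the inequalities.

### 5.1 Invariant leaves

The map $A:\mathbb R^4\to\mathbb R^4/\mathbb R\mathbf 1$ has rank $r\in\{1,2\}$. Since the diagonal is zero, we can write

$$a_{ij}=\langle v_i-v_j,w_j\rangle,$$

where the $v_i$ affinely span $\mathbb R^r$ and the $w_j$ span $\mathbb R^r$. The sets $x_i\propto c_ie^{\langle v_i,y\rangle}$, $y\in\mathbb R^r$, are parallel affine subspaces in the coordinate $u$. We call them *leaves*. On a leaf,

$$\dot y=\sum_i x_iw_i, \tag{10}$$

and escape means $|y|\to\infty$. By Fubini's theorem almost every leaf is *good*, meaning that its escaping points form a null subset of it.

If $r=1$, then on almost every leaf the exponential sum $\sum_i c_iw_ie^{v_iy}$ has finitely many zeros. All points beyond these zeros escape. Hence $r=2$, and $K=\{z\in\operatorname{int}\Delta^3\mid\sum_i z_iw_i=0\}$ is an open segment. The leaves are the level sets of

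$$\psi(x):=\sum_i\gamma_i\log x_i,\qquad\text{where }\gamma\ne0,\quad\sum_i\gamma_i=0,\quad\sum_i\gamma_iv_i=0.$$

We need the following consequence of Poincaré–Bendixson theory, proved in Appendix B.

**Lemma 7.** *A complete analytic vector field on $\mathbb R^2$ with null escaping set has an equilibrium. If the equilibrium is unique and nondegenerate, then every compact set lies in the open disc bounded by some periodic orbit.*

By the first assertion, $\psi(K)$ is a dense interval, so $\psi(K)=\mathbb R$. The derivative of $\psi$ along $K$ is a nonzero rational function. Hence $\psi$ tends to $+\infty$ at one end of $K$ and to $-\infty$ at the other. Every leaf with $|\psi|$ large therefore meets $K$ exactly once. The intersection is transversal, so this equilibrium is nondegenerate within the leaf.

We call a good leaf of this kind an *outer leaf*. Outer leaves exist for almost all large positive and negative values of $\psi$, and the second assertion of Lemma 7 applies to them.

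### 5.2 The rank condition

Define affine functions on the plane by $\delta_i(o):=\langle v_i-o,w_i\rangle$.

**Lemma 8.** *The four functions $\delta_i$ have a common zero.*

*Proof.* The field $\sum_i c_ie^{\langle v_i-o,y\rangle}w_i$ is parallel to (10). If a periodic orbit bounds the disc $\Omega$, the divergence theorem gives, for every $o$,

$$\sum_i\delta_i(o)\int_\Omega c_ie^{\langle v_i-o,y\rangle}\,dy=0. \tag{11}$$

Suppose that the lemma is false. By (11), *no three of the $\delta_i$ have a common zero.*

**Case 1: one of the $v_i$ lies in the convex hull of the others.** Say $v_4=\sum_{i\le3}\theta_iv_i$ is a convex combination, and take $\psi=\log x_4-\sum_{i\le3}\theta_i\log x_i$. Then

$$x_4\le e^{\psi}(x_1+x_2+x_3).$$

So the endpoint $p$ of $K$ at which $\psi\to-\infty$ has $p_4=0$. Consequently $\sum_{i\le3}p_i\delta_i$ is a constant $\tau$.

Since $K\neq\varnothing$, the vectors $w_1,w_2,w_3$ span $\mathbb R^2$. Thus $(\delta_1,\delta_2,\delta_3)$ ranges over the whole plane $\sum_{i\le3}p_i\delta_i=\tau$. Choose $o$ with $\delta_1(o)=\delta_2(o)=\delta_3(o)=\tau$. Then $\tau\ne0$, whereas (11) gives $|\tau|\le|\delta_4(o)|e^\psi$ on every outer leaf. This fails as $\psi\to-\infty$.

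**Case 2: the $v_i$ are the vertices of a convex quadrilateral.** Label them cyclically, modulo $4$, in the sense in which arbitrarily large periodic orbits of some outer leaf turn. The $\gamma_i$ are nonzero and alternate in sign. Put

$$f_i:=a_{i+1,i},\qquad b_i:=-a_{i-1,i}.$$

*Step 1: signs.* For $s>0$, follow the line $x_{i+1}/x_i=s$ in the direction of the outer normal of the side $[v_i,v_{i+1}]$. The other two coordinates tend to zero, and

$$\frac{d}{dt}\log\frac{x_{i+1}}{x_i}\longrightarrow\frac{f_i+b_{i+1}s}{1+s}.$$

Large periodic orbits have intersection number $+1$ with this half-line, so the limit cannot be negative. Hence all $f_i,b_i\ge0$. Moreover,

$$f_i=b_j=0\quad\text{is possible only for }j=i-1. \tag{12}$$

Indeed, in each of the other cases three of the $\delta_k$ would have a common zero:

- If $f_i=b_i=0$, then $w_i=0$ and $\delta_i\equiv0$. Two of the other $w_k$ are independent.
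- If $f_i=b_{i+1}=0$, then $\delta_i$ and $\delta_{i+1}$ vanish on the line through $v_i,v_{i+1}$. Since the $w_k$ span the plane, some other $\delta_k$ is nonconstant on this line.
- If $f_i=b_{i+2}=0$, then $\delta_i,\delta_{i+1},\delta_{i+2}$ vanish at $v_{i+1}$.

In particular $f_i+b_{i+1}>0$. Outside a compact set, the four regions $\{x_i=\max_k x_k\}$ meet only along the half-lines with $s=1$, and these are crossed transversally. So on any outer leaf, a large periodic orbit passes once through each region, in cyclic order.

*Step 2: one passage.* Fix an outer leaf and a sequence of periodic orbits whose discs exhaust it. All estimates below hold sufficiently far along the sequence. How far depends on the leaf, but **the implied constants depend only on $A$** and on our fixed choice of $v_i$, $w_i$ and $\gamma$.

In region $i$, put $\xi=x_{i+1}/x_i$, $\eta=x_{i-1}/x_i$ and $\zeta=x_{i+2}/x_i$. Use the time $d\sigma=x_i\,dt$, with $0\le\sigma\le T_i$. Then $\xi,\eta,\zeta\le1$, $\eta(0)=\xi(T_i)=1$, and

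$$(\log\xi)'=f_i+b_{i+1}\xi+O(\eta+\zeta),\qquad(\log\eta)'=-b_i-f_{i-1}\eta+O(\xi+\zeta). \tag{13}$$

Since $(\log\xi,\log\eta)$ are affine coordinates on the leaf, $\min(\xi,\eta)\to0$ uniformly along the sequence. Hence

$$P_i:=-\log\xi(0),\qquad Q_i:=-\log\eta(T_i)$$

and $T_i$ all tend to infinity. Convexity of the quadrilateral gives $\zeta=C_\psi\xi^\alpha\eta^{\alpha'}$ with $\alpha,\alpha'>0$. So eventually $\zeta\le\min(\xi,\eta)^\vartheta$, where $\vartheta=\frac12\min(\alpha,\alpha')$.

Suppose $b_i>0$, and fix a small $s_0>0$ depending only on $A$. Where $\xi\le s_0$, we have $(\log\eta)'\le-b_i/2$. Where $\xi\ge s_0$, both $\eta$ and $\zeta$ are $o(1)$, so $(\log\xi)'\ge(f_i+b_{i+1}s_0)/2>0$. The latter times therefore form a final interval of length $O(1)$, and $\eta=O(e^{-b_i\sigma/2})$. Symmetrically, $f_i>0$ gives $\xi=O(e^{-f_i(T_i-\sigma)/2})$. By (12) at least one of these applies, so $\int\zeta\,d\sigma=O(1)$ in all cases.

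If $f_i,b_i>0$, it follows that $\int(\xi+\eta+\zeta)\,d\sigma=O(1)$.

If $f_i=0$, then $b_i,b_{i+1}>0$, and (13) reads $(\log\xi)'=b_{i+1}\xi+G'$ with $G=O(1)$. Thus $(e^G/\xi)'=-b_{i+1}e^G$. Integration shows that $1/\xi(0)$ is comparable to $T_i$, and hence $\int\xi\,d\sigma=O(\log T_i)$. The case $b_i=0$ is symmetric. In summary:

| | $P_i$ | $Q_i$ |
|---|---|---|
| $f_i,b_i>0$ | $f_iT_i+O(1)$ | $b_iT_i+O(1)$ |
| $f_i=0$ | $\log T_i+O(1)$ | $b_iT_i+O(\log T_i)$ |
| $b_i=0$ | $f_iT_i+O(\log T_i)$ | $\log T_i+O(1)$ |

*Step 3: closing the orbit.* Evaluating $\psi$ at the crossing $x_i=x_{i+1}$ gives

$$\psi=-\gamma_{i-1}Q_i-\gamma_{i+2}P_{i+1}. \tag{14}$$

So each ratio $Q_i/P_{i+1}$ has a positive finite limit that does not depend on the leaf. By (12), there are three possibilities.

(a) *Some $f_i$ vanishes and no $b_j$ does, or the reverse.* By the table, $\prod_i Q_i/P_i$ tends to $\infty$ or to $0$. This contradicts (14).

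(b) *After relabeling, $f_1=b_4=0$ and the other six numbers are positive.* Passing along the chain $T_1,Q_1,P_2,Q_2,P_3,Q_3,P_4,T_4$, we see that $T_1/T_4$ has a positive finite limit independent of the leaf. Hence $P_1-Q_4=O(1)$, and (14) gives $\psi=-(\gamma_2+\gamma_3)P_1+O(1)$. Since $\psi$ is fixed and $P_1\to\infty$, we get $\gamma_2+\gamma_3=0$ and $\psi=O(1)$.

(c) *All eight numbers are positive.* With $T=(T_1,\dots,T_4)$, we have $\oint x\,dt=T+O(1)$. Since the diagonal of $A$ is zero, $\oint x^\top Ax\,dt=O(1)$. Integrating $\frac{d}{dt}\log x_i$ over the orbit gives $AT=O(1)$.

The null space of $A$ lies in the plane $\{h\mid\sum_j h_jw_j=0\}$, on which $Ah=-\big(\sum_jh_j\langle v_j,w_j\rangle\big)\mathbf 1$. If $A$ vanished on this plane, some $o$ would satisfy $\langle v_j,w_j\rangle=\langle o,w_j\rangle$ for all $j$, contrary to our assumption. So the null space has dimension at most one, and $T=sh+O(1)$ for a fixed vector $h$, with $|s|\to\infty$. By (14) and the table, $\psi=\kappa s+O(1)$ for a constant $\kappa$. Hence $\kappa=0$ and $\psi=O(1)$.

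In (b) and (c) the bound on $\psi$ is independent of the leaf. But outer leaves have arbitrarily large $|\psi|$, a contradiction. ∎

### 5.3 The inequalities

*Proof of Theorem 4.* Translate the $v_i$ so that the common zero of Lemma 8 is the origin. Then $a_{ij}=\langle v_i,w_j\rangle$. So $A$ has rank two and $K\subset\operatorname{null}(A)$. Write $w_j=Jg_j$ and consider (6).

*On every outer leaf, $H_c$ or $-H_c$ is coercive.* The unique critical point is nondegenerate and is enclosed by periodic orbits, so it is an extremum, say a minimum. There are no other critical points. Hence the values of $H_c$ on periodic orbits increase outward, and on each annulus between two of them $H_c$ lies between its boundary values. Thus $H_c$ is bounded below and tends to its supremum at infinity. A bounded function of the form (6) is constant on every line, so the supremum is $+\infty$.

Fix one outer leaf and choose signs so that $H_c$ is coercive. Put $I_\pm:=\{i\notin I_0\mid\pm d_i>0\}$. We record three consequences.

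1. For $j\in I_-$, the vector $v_j$ lies in the convex hull of $0$ and the $v_i$, $i\in I_+$. Otherwise $H_c\to-\infty$ in a separating direction.
2. The $v_i$, $i\in I_+$, span the plane. Otherwise, by fact 1, $H_c$ is affine along a line.
3. The $g_i$, $i\in I_+\cup I_0$, positively span the plane. Otherwise $H_c$ is bounded above on a ray. In particular $|I_-|\le1$.

Suppose $I_-=\varnothing$. By (5) and fact 2, all $a_{ij}a_{ji}\le0$, with one inequality strict. If two rows vanish, say $I_0=\{3,4\}$, we may take $\psi=\log(x_3/x_4)$. Since $\psi(K)=\mathbb R$, the inequalities in (7) hold for every positive ratio $z_3/z_4$. So all $\alpha_k,\alpha_k'\ge0$, and $A$ is antagonistic.

Suppose $I_-=\{4\}$. Then $I_+\cup I_0=\{1,2,3\}$ and $|I_0|\le1$. By facts 2 and 3, $A_{-4}$ is antagonistic and has a strictly positive null vector. By (5), $a_{4j}a_{j4}>0$ for some $j\in I_+$. Write $v_4=\sum_{I_+}\theta_iv_i$ with $\theta_i\ge0$ and $\sum_i\theta_i$ minimal. By fact 1 this sum is at most one.

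Assume that it equals one. Linear programming duality gives a vector $y$ with $\langle v_i,y\rangle\le1=\langle v_4,y\rangle$ for all $i\in I_+$. We may take $\psi=\log x_4-\sum_i\theta_i\log x_i$, so there are outer leaves with $c\propto(1,1,1,k)$ and $k$ arbitrarily large. For large $k$, $H_c(ty)\to-\infty$ as $t\to\infty$. On the other hand, $H_c(-tv_4)\to+\infty$, by Lemma 2 applied to $A_{-4}$. Then neither $H_c$ nor $-H_c$ is coercive, a contradiction. Hence $\sum_i\theta_i<1$, and $A$ is mimetic. ∎

This completes the proof of Theorem 1.

## 6 Conclusion and Outlook

With four strategies, the periodicity found in [1] does not require a zero-sum game. It holds for every payoff matrix under which almost no orbit escapes in either time direction. Apart from the trivial game, these are exactly the antagonistic and mimetic matrices of rank two with a strictly positive null vector.

Two questions are left open. Our notion of Poincaré recurrence uses both time directions, and we have not shown that forward recurrence of almost every point suffices. It would also be interesting to know whether Theorem 3 holds for every even number of strategies. This would extend to all games the parity obstruction that, for zero-sum games, comes from the even rank of skew-symmetric matrices.

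## Appendix A. Proof of Lemma 6

By symmetry it suffices to treat $\Phi^+_\varepsilon$. Let zeros with nonnegative determinant converge to a point $p$ that is neither $z$ nor a face antisaddle. We pass to subsequences freely. Since $p\ne z$, the set $N$ is nonempty. Put

$$Z:=\{i\notin N\mid p_i=0\},\qquad\nu:=\sum_{i\in N}\xi_i.$$

By (9), along the zeros,

$$\nu=o(\varepsilon),\qquad\ell_i=O(\varepsilon)\ \text{ if }p_i>0,\qquad\ell_i/\varepsilon\to-\infty\ \text{ if }i\in Z. \tag{15}$$

Along orbits of (3) near $p$, we have $\nu'\le-c\nu$ with $c>0$. Call a quantity *controlled* if its upper derivative is at most a constant times $\nu$. It can then increase only by $O(\nu(0))$ while the orbit remains near $p$. Say that $p$ *traps* if a nonempty open set of interior orbits remains near $p$ for all positive time. Such orbits escape, since $\nu\to0$.

In each case below, either some point traps or the sign rule gives a negative sign. Both are contradictions.

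**Support of size three.** By Lemma 4, $p$ is a saddle within its face. The sign is negative.

**Support $\{1,2\}$, with $4\in N$.** Put $\eta:=\xi_2-p_2/p_1$.

Suppose $Z=\varnothing$. If $m_{22}>0$, the sign is negative. If $m_{22}\le0$, then $|\eta|$ is controlled and $p$ traps.

Suppose $Z=\{3\}$. Then $\ell_i=m_{i2}\eta+m_{i3}\xi_3+O(\nu)$ for $i=2,3$.

- If $m_{22}=0\ne m_{32}$, the edge consists of equilibria. Some of them near $p$ have $\lambda_3,\lambda_4<0$, and these trap as above.
- If $m_{22}=m_{32}=0$, then (15) gives $m_{33}<0$ and $\xi_3/\varepsilon\to\infty$, and therefore $m_{23}=0$. Both $|\eta|$ and $\xi_3$ are controlled, so $p$ traps.
- If $m_{22}\ne0$, put $\kappa:=m_{33}-m_{32}m_{23}/m_{22}$. Then
$$\ell_3-(m_{32}/m_{22})\,\ell_2=\kappa\xi_3+O(\nu),$$
so (15) gives $\kappa<0$ and $\xi_3/\varepsilon\to\infty$. For $m_{22}>0$, the sign is that of $m_{22}\kappa<0$. For $m_{22}<0$, the quantity $\log\xi_3-(m_{32}/m_{22})\log\xi_2$ is controlled, which keeps $\xi_3$ small. The equation $\eta'=\xi_2\big(m_{22}\eta+O(\xi_3+\nu)\big)$ then keeps $\eta$ small, so $p$ traps.

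**Support $\{1\}$.** If $Z=\varnothing$, then $p$ is a sink. If $Z=\{2\}$, then (15) gives $m_{22}<0$, so $\xi_2$ is controlled and $p$ traps.

Let $Z=\{2,3\}$. We may assume that $s:=\xi_3/\xi_2\to s_0\in[0,1]$ along the zeros. Put $L_i(s):=m_{i2}+m_{i3}s$ and $h:=L_3-L_2$. Along orbits,

$$(\log\xi_2)'=\xi_2L_2(s)+O(\nu),\qquad(\log s)'=\xi_2h(s)+O(\nu).$$

Along the zeros, (9) and (15) give

$$L_2(s)<0,\qquad\xi_2/\varepsilon\to\infty,\qquad x_1\xi_2h(s)=\varepsilon\log s+o(\varepsilon).$$

If $s_0=0$, the affine functions $L_2$ and $h$ are negative at points tending to $0$. They are therefore nonpositive on an interval $[0,s_1]$ with $s_1>0$. On this interval $\log\xi_2$ and $\log s$ are controlled, so $p$ traps.

If $s_0>0$, then $h(s_0)=0$ and $L_2(s_0)\le0$. Equality would give a ray of equilibria in $\operatorname{int}F_{-4}$, contrary to Lemma 4. So $L_2(s_0)<0$. If the slope $h'$ is nonpositive, then $\log\xi_2$ and $|\log(s/s_0)|$ are controlled near $s_0$, and $p$ traps. If $h'>0$, then $\det M_{\{2,3\}}=L_2(s_0)h'<0$. Since both $\xi_2/\varepsilon$ and $\xi_3/\varepsilon$ tend to infinity, the sign is negative. ∎

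## Appendix B. Proof of Lemma 7

If an orbit has a limit point that is not an equilibrium, it meets a short transversal there repeatedly. An arc of the orbit and a possibly trivial piece of the transversal then form a Jordan curve, which encloses equilibria of total index one. So in the absence of equilibria every orbit escapes. This proves the first assertion.

Let $y^*$ be the unique equilibrium, assumed nondegenerate. If it were a saddle, no such curve could exist, and all orbits other than $y^*$ and its separatrices would escape. By analyticity, $y^*$ is therefore attracting, repelling or a center.

No orbit escapes in both time directions. Such an orbit would be a properly embedded line. On the side not containing $y^*$, no orbit could produce a Jordan curve as above, so this whole side would escape.

A limit set that contains $y^*$ equals $\{y^*\}$, and one that contains a periodic orbit equals that orbit. A nonperiodic orbit inside a limit set has only equilibria as limit points. Any other nonempty limit set would thus contain an orbit escaping in both directions. Hence every nonempty limit set is $\{y^*\}$ or a periodic orbit.

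The open discs bounded by periodic orbits all contain $y^*$, so they are nested. Suppose that there is a largest disc, or none. A nonescaping orbit outside it would approach its boundary, or $y^*$, in both time directions, which is impossible. The whole exterior would then escape. Therefore the union $U$ of the discs contains $y^*$ and all periodic orbits.

An orbit in the closed invariant set $\mathbb R^2\setminus U$ would escape in both directions. Hence $U=\mathbb R^2$, and every compact set lies in one of the discs. ∎
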